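# Compressed Super-Resolution: Universal Sum-of-Squares Certificates of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu=\sum_{\tau\in S}\alpha_\tau\delta_\tau$ be a complex measure on the circle with at most $s$ atoms, at mutual distance at least $3/n$. The compressed semidefinite program attached to a set $T\subset\{-n,\dots,n\}$ observes the Fourier coefficients on $T$ and keeps only the corresponding rows and columns of the Toeplitz matrix. For every $\varepsilon>0$ and all large $n$, we construct an explicit set with $|T|\le s\,n^{\varepsilon}$ on which this program recovers *every* such measure. Neither the frequencies nor the signs are random, and the certificate has a Gram matrix of maximal rank $|T|-|S|$. We also show that a large semidefinite block is indispensable. For any choice of linear measurements, a linear program that computes the total variation of all these measures needs on the order of $\min(s^2,n)$ inequalities.

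## 1 Introduction

We study the recovery of a measure $\mu=\sum_{\tau\in S}\alpha_\tau\delta_\tau$ on $\mathbb T=\mathbb R/\mathbb Z$ from part of its low-pass spectrum. Write $e_k(\theta)=e^{2\pi ik\theta}$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For $T\subset\{-n,\dots,n\}$ the data are
$$y=\sum_{\tau\in S}\alpha_\tau\psi(\tau),\qquad \psi(\theta)=(e_{-k}(\theta))_{k\in T}.$$
The standard convex method looks for the measure of least total variation that fits $y$. The Fejér–Riesz theorem turns this into a semidefinite program, but its matrix has order $2n+2$, however small $S$ and $T$ are.

The compressed program of Ferreira Da Costa and Dai [10] has order $|T|+1$:
$$\min_{u,t}\ \tfrac12(u_0+t)\quad\text{subject to}\quad \begin{bmatrix}U&y\\ y^*&t\end{bmatrix}\succeq0,\qquad U=(u_{k-l})_{k,l\in T}.\tag{1.1}$$
Its dual is
$$\max_{a,A}\ \operatorname{Re}y^*a\quad\text{subject to}\quad \begin{bmatrix}A&a\\ a^*&1\end{bmatrix}\succeq0,\qquad \sum_{k-l=j}A_{kl}=\mathbf 1_{j=0}.\tag{1.2}$$
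Put $\eta=\sum_{k\in T}a_ke_k$. Feasibility in (1.2) requires $1-|\eta|^2$ to be a sum of squares of polynomials *with spectrum in $T$*. This is much stronger than $|\eta|\le1$.

Cosse [5] asked whether programs whose size follows the number of atoms can have recovery guarantees, and proposed maximal rank Gram matrices as a route to them. Our main result gives such a guarantee, up to a factor $n^{o(1)}$ in size, with one deterministic set for all measures.

**Theorem 1.** Let $0<\varepsilon\le1$, $n\ge n_0(\varepsilon)$ and $s\ge1$. The explicit set $T\subset\{-n,\dots,n\}$ of Section 2.1 satisfies $|T|\le s\,n^\varepsilon$. For every nonzero complex measure $\mu$ with at most $s$ atoms, at mutual distance at least $3/n$, the following hold.

1. There is a polynomial $\eta$ with spectrum in $T$ such that $\eta(\tau)=\alpha_\tau/|\alpha_\tau|$ on $S$ and $1-|\eta|^2=\psi^*X\psi$, where $X\succeq0$ has rank $|T|-|S|$.
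2. For an absolute constant $c_0>0$ and all $\theta$,
$$1-|\eta(\theta)|^2\ge c_0(\log n)^{-4}\min\{1,\ n\operatorname{dist}(\theta,S)\}^2 .$$
3. The unique solution of (1.1) is $t=\|\mu\|_{\rm TV}$, $U=\sum_\tau|\alpha_\tau|\psi(\tau)\psi(\tau)^*$. The vectors $\psi(\tau)$ are linearly independent, and $S=\{\theta:\psi(\theta)\in\operatorname{range}U\}$. Hence $U$ and $y$ determine $\mu$.

Part 2 gives stability at the scale $1/n$. Suppose $\|\tilde\mu\|_{\rm TV}\le\|\mu\|_{\rm TV}$ and $\tilde\mu$ has data $\tilde y$. Pairing with $\eta$ gives $\int(1-|\eta|)\,d|\tilde\mu|\le\|y-\tilde y\|_2$, so
$$\int\min\{1,n\operatorname{dist}(\theta,S)\}^2\,d|\tilde\mu|\le 2c_0^{-1}(\log n)^4\,\|y-\tilde y\|_2 .$$

The second result shows that linear programming cannot achieve this compression, and that small semidefinite blocks cannot either.

**Theorem 2.** Let $\mathcal X\subset\mathbb T$ be finite, and let $y(\mu)$ be any linear function of $\mu$. Consider the program
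$$\min\{\ell(z):\ \mathcal Az=y(\mu),\ M_1(z)\succeq0,\dots,M_q(z)\succeq0\},$$
where $\ell,\mathcal A,M_j$ are real-linear and $M_j(z)$ is Hermitian of order $d_j$. Suppose the minimum is attained and equals $\|\mu\|_{\rm TV}$ for every real measure with at most $s$ atoms in $\mathcal X$. Then
$$\sum_jd_j\ \ge\ \min\Big\{|\mathcal X|,\ \frac{s(s+1)}{2\max_jd_j}\Big\}.$$

Take for $\mathcal X$ a grid of spacing at least $3/n$, and let $s\approx n^a$ with $0<a\le1/2$. Measured by total matrix order, the optimal semidefinite size is then $s^{1+o(1)}$, whereas blocks of bounded order require $\Omega(s^2)$. At $s\approx\sqrt n$, linear programming improves on full discretization by at most a constant factor.

Theorem 1 is asymptotic. The threshold $n_0(\varepsilon)$ is very large, and we do not obtain a polylogarithmic overhead.

The set $T$ is designed, and some structure is necessary. If all nonzero differences of $T$ are distinct, the off-diagonal entries of $U$ are free. The value of (1.1) is then $\|y\|_\infty$, which is smaller than $\|\mu\|_{\rm TV}$ for two generic atoms. A uniformly random set of size $o(n^{1/4})$ has this defect with high probability.

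### 1.1 Related work

Exact recovery from the full low-pass spectrum is due to Candès and Fernandez-Granda [3]. We use the following sharper version as a black box.

**Proposition 1** (Fernandez-Granda [8]). Let $f_c\ge10^3$, and let the points of $S$ be at mutual distance at least $1.26/f_c$. Every unimodular pattern on $S$ is interpolated by a trigonometric polynomial of degree at most $f_c$ and modulus at most $1$.

Tang, Bhaskar, Shah and Recht [17] reduce the number of samples to $O(s\log s\log n)$, for a fixed support and random signs. Their matrix still has order proportional to $n$. For positive measures, Ferreira Da Costa and Chi [9] obtain programs of order $s+1$. Positivity is essential there, since one square vanishing on $S$ is already a certificate. Fawzi, Saunderson and Parrilo [7] construct sparse sums of squares on finite abelian groups from chordal covers. We know of no earlier guarantee for (1.1) that covers all separated complex measures at nearly linear size.

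Our plan comes from [5], which treats the full spectrum subject to a numerical spectral condition. The plan is to write an approximate sum of squares and to absorb its error without changing the kernel of the Gram matrix. Lemma 2 below replaces the operator bound of [5], and Lemma 3 replaces its error estimate.

Hashing by arithmetic progressions is standard for sparse Fourier transforms. The randomized guarantees, such as [15], concern one signal at a time. The deterministic constructions [12, 13] use on the order of $s^2$ samples, up to logarithms. Expanders avoid the square for unrestricted measurements [2], and linear condensers avoid it for the Walsh–Hadamard transform [4]. Lemma 4 adapts to the circle the familiar device of hashing the blocks of a source with a reused seed; see [14]. The main new step is to combine different hashes in one exact sum of squares, paying for the union of their spectra and not for their sumset.

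The count in Theorem 2 adapts Bassalygo's bound for cover-free families [6] to subspaces. Related obstructions are known for neighborly polytopes [11] and for lifts with small blocks [1, 16].

## 2 Proof of Theorem 1

### 2.1 The frequency set

Let $r=\lceil16/\varepsilon\rceil$. Let $M$ be the largest power of two with $M^{r^3+4}\le n$, and let $\nu$ be the largest power of two with $\nu\le n/\log n$. Set
$$Q=M^r,\quad N=M^{r^3},\quad L=\nu/N,\quad \lambda=\lceil e^{\sqrt{\log n}}\rceil,\quad H=\lambda^3,\quad f_c=\lceil0.42\,n\rceil .$$
Constants $C$ depend only on $\varepsilon$, and $n$ is large. We write $x\lessapprox x'$ for $x\le(\log n)^Cx'$. Every fixed power of $\log n$ is $o(\lambda)$, every fixed power of $\lambda$ is $o(M)$, and $M^3\le L\le n/N\le CM^4$.

The *box* with generators $a_i$ and sides $L_i$ is $P=\{\sum_i\ell_ia_i:\ \ell_i\in\mathbb Z,\ |\ell_i|\le L_i\}$. For any set $A$ of integers, $dA$ denotes its $d$-fold sumset. We use three kinds of boxes.

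- **Hashing boxes $P_0\in\mathcal P_0$.** Choose $a_1,\dots,a_{r+2}\in\{1,\dots,Q\}$. Choose integers $0\le t_j\le r+2$, for $0\le j<r^2$, with $\prod_jM^{t_j+1}\le sM^{4r^2}$. The generators are $Q^j,a_1Q^j,\dots,a_{t_j}Q^j$ for $0\le j<r^2$. All sides equal $M$.
- **Localizing boxes $P_1\in\mathcal P_1$.** Choose $0\le i<r^3$, and choose $a_j\in\{1,\dots,H\}$ for $0\le j<r^3$, $j\ne i$. The generators are the $M^j$ for $j\ne i$, with side $H^2$; $M^i$, with side $2H^2M$; and $\sum_{j\ne i}a_jM^j$, with side $HM$.
- **The fine box $P_2$** has the single generator $N$, with side $L$.

In $P_0$ and $P_1$, each generator times its side is at most $NM$. Let $\mathcal P$ be the family of all sums $P_0+P_1+P_2$, and put
$$\Gamma=N\mathbb Z\cap[-2f_c,2f_c],\qquad \Sigma=\{\pm1,\pm2,\pm4,\dots,\pm\nu\}.$$
Let $B$ consist of $\Sigma$ and all binary truncations $\pm(2^ia\bmod2^j)$, where $a$ is a generator, $i,j\ge0$ and $2^ia\le\nu$. In particular $0\in B$. Define
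$$T_d=\bigcup_{P\in\mathcal P}(dP+\Gamma+dB),\qquad V_d=\operatorname{span}\{e_k:k\in T_d\},\qquad T=T_{10}.$$

The elements of $T$ have modulus at most $2f_c+C\nu\le n$. To count them, use
$$|\mathcal P_0|\le CM^{r^2+2r},\quad |10P_0|\le CsM^{4r^2},\quad |\mathcal P_1|\,|10P_1|\le H^CM^2,$$
$$|10P_2+\Gamma|\le CM^4,\qquad |B|\le M^{r+1}.$$
These give $|T|\le sM^{5r^2+12r+17}\le sM^{16r^2}\le sn^\varepsilon$.

A *path* is a sequence of $\lessapprox1$ integers that starts at $0$ and has its increments in $\Sigma$. For $1\le d\le10$ and $P\in\mathcal P$ we have three properties.

- **(P1)** Every $k\in dP$ is reached by a path inside $dP+B$. If $k\in P_0+P_1$, the increments can be taken of modulus at most $NM$.
- **(P2)** Every $k\in T_d$ is reached by a path inside $T_d$.
- **(P3)** $|dP+\Gamma|\lessapprox|P|$.

For (P1), write each $|\ell_i|$ as a sum of $O(\log n)$ powers of two not exceeding $L_i$. Add the resulting multiples of $a_i$ one binary digit at a time. For (P2), first move inside $\Gamma$, then apply (P1), and then add the elements of $B$ digit by digit. For (P3), note that $dP+\Gamma$ is covered by $\lessapprox1$ translates of $P$.

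A *piece of level $d$* is a polynomial with spectrum in $b+dP+\Gamma$, for a single $P\in\mathcal P$ and a single $b\in dB$. Define
$$\|f\|_d=\inf\Big\{\sum_i\|f_i\|_\infty:\ f=\sum_if_i,\ \ f_i\text{ pieces of level }d\Big\},$$
$$\|p\|_\otimes=\inf\Big\{\sum_i\|f_i\|_5\|g_i\|_5:\ p=\sum_if_i\bar g_i\Big\}.$$
Both norms dominate the supremum norm. For $b\in\Sigma\cup\{0\}$ we have $\|e_bf\|_{d+1}\le\|f\|_d$.

### 2.2 Ansatz

Fix $\mu$ as in the theorem, and put $\sigma_\tau=\alpha_\tau/|\alpha_\tau|$. All estimates below are uniform in $\mu$.

**Lemma 1.** There is a linear map $J:\mathbb C^S\to V_4$ with $Jc|_S=c$, $(Jc)'|_S=0$ and $\|Jc\|_4\lessapprox\|c\|_\infty$.

Our candidate is $\eta=J\sigma$, with $J$ the map constructed in Section 3. When a function is used as an element of $\mathbb C^S$, we mean its restriction to $S$. Put
$$\mathcal Rf=f-Jf,\qquad E_bc=e_b\,Jc-J(e_bc)\quad(b\in\Sigma).$$
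These polynomials vanish on $S$. If $\mathbf 1_\tau$ is the indicator of $\tau$, then $E_b\mathbf 1_\tau=(e_b-e_b(\tau))J\mathbf 1_\tau$.

A *positive functional* is a linear functional $\mathcal L$ on $\operatorname{span}\{e_k:k\in T-T\}$ with $\mathcal L(|f|^2)\ge0$ for all $f\in V_{10}$. Through $u_j=\mathcal L(e_{-j})$, these correspond to the matrices $U\succeq0$ in (1.1). Write
$$\langle f,g\rangle=\mathcal L(f\bar g),\qquad [f]=\langle f,f\rangle^{1/2}.$$
Multiplying both arguments by $e_b$ preserves this form, as long as they remain in $V_{10}$. The following quantity measures how far $\mathcal L$ is from being supported on $S$:
$$\mathfrak d=\max\Big\{[\mathcal R1],\ \max_{b\in\Sigma,\ \|c\|_\infty\le1}[E_bc]\Big\}.$$

**Lemma 2.** Every positive functional satisfies $[\mathcal Re_k]\lessapprox\mathfrak d$ for all $k\in T$. Moreover, if $p$ has spectrum in $T_5-T_5$ and $p=p'=0$ on $S$, then
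$$|\mathcal L(p)|\lessapprox\mathfrak d^2\,\|p\|_\otimes .$$

The bound is quadratic in $\mathfrak d$ and does not involve the mass $\mathcal L(1)$. This is what allows an approximate identity to be made exact.

**Lemma 3.** There is an absolute constant $0<\gamma\le1/2$ with the following property. For every $b\in\Sigma$ and $\|c\|_\infty\le1$, there are finitely many $g_i\in V_5$ vanishing on $S$, with $g_0+g_1=\mathcal R1$ and $g_2=\gamma E_bc$, such that
$$p_{\rm err}=1-|\eta|^2-\sum_i|g_i|^2\qquad\text{satisfies}\qquad\|p_{\rm err}\|_\otimes\lessapprox1/\lambda .$$

Sections 3, 4 and 5 prove these three lemmas.

### 2.3 From the lemmas to the theorem

Let $\mathcal L$ be positive. Apply Lemma 3 with a pair $b,c$ that maximizes $[E_bc]$. The error $p_{\rm err}$ vanishes on $S$ together with its derivative, so Lemma 2 gives $|\mathcal L(p_{\rm err})|\lessapprox\mathfrak d^2/\lambda$. Since $[g_0]^2+[g_1]^2\ge\frac12[\mathcal R1]^2$, we obtain
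$$\mathcal L(1-|\eta|^2)\ge\tfrac12\gamma^2\mathfrak d^2.\tag{2.1}$$

*Part 1.* By (2.1) and Lemma 2, there is $\beta>0$ such that every positive functional is nonnegative on
$$1-|\eta|^2-\beta\sum_{k\in T}|\mathcal Re_k|^2 .$$
The cone of sums of squares from $V_{10}$ is closed, because the trace of a Gram matrix is the mean of its polynomial. By separation, the displayed polynomial lies in that cone.

The $\mathcal Re_k$ span the polynomials in $V_{10}$ that vanish on $S$. By Lemma 1 this space has dimension $|T|-|S|$. Every square in a decomposition of $1-|\eta|^2$ must vanish on $S$. The resulting Gram matrix $X$ therefore has rank exactly $|T|-|S|$.

*Part 2.* Let $\mathcal L$ be evaluation at $\theta$. If $\mathfrak d\le1/2$, then $\sum_\tau|J\mathbf 1_\tau(\theta)|\ge1/2$. For each $b\in\Sigma$,
$$\sum_\tau|e_b(\theta)-e_b(\tau)|\,|J\mathbf 1_\tau(\theta)|\le\mathfrak d.$$
Also $\max_{b\in\Sigma}|e_b(x)-1|\ge\min\{1,\nu|x|_{\mathbb T}\}$. Summing over $b$ gives $2|\Sigma|\,\mathfrak d\ge\min\{1,\nu\operatorname{dist}(\theta,S)\}$. This also holds when $\mathfrak d>1/2$. Now apply (2.1).

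*Part 3.* The stated pair is feasible, with value $\|\mu\|_{\rm TV}$. Every feasible pair satisfies $yy^*\preceq tU$. Testing this on the coefficients of $\eta$ gives
$$\|\mu\|_{\rm TV}^2\le t\,\mathcal L(|\eta|^2)\le tu_0\le\tfrac14(t+u_0)^2 .$$
At an optimum we therefore have $t=u_0=\|\mu\|_{\rm TV}$ and $\mathfrak d=0$.

It follows that $\langle f,g\rangle=\langle Jf,Jg\rangle$ on $V_{10}$, and that $\langle Jc,Jc'\rangle=\langle J(e_1c),J(e_1c')\rangle$. Since $e_1$ is injective, the latter form is diagonal. Thus $U=\sum_\tau m_\tau\psi(\tau)\psi(\tau)^*$ with $m_\tau\ge0$ and $\sum m_\tau=\|\mu\|_{\rm TV}$.

The $\psi(\tau)$ are independent by Lemma 1, so $yy^*\preceq tU$ implies $\sum|\alpha_\tau|^2/m_\tau\le\|\mu\|_{\rm TV}$. The equality case of Cauchy–Schwarz forces $m_\tau=|\alpha_\tau|$. Finally, $\psi(\theta)\in\operatorname{range}U$ implies $X\psi(\theta)=0$, and then $\theta\in S$ by Part 2. ∎

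## 3 Proof of Lemma 1

Let $F_K(x)=\big(\frac{\sin\pi Kx}{K\sin\pi x}\big)^2$. This polynomial has degree less than $K$, nonnegative Fourier coefficients and $F_K(0)=1$. It satisfies $0\le F_K(x)\le\min\{1,(2K|x|_{\mathbb T})^{-2}\}$.

### 3.1 Coarse functions

A *cell* is an interval $[j/N,(j+1)/N)$. The next two lemmas are proved in the appendix.

**Lemma 4.** Any set of at most $s$ cells can be partitioned into $\lessapprox1$ classes, each equipped with a box $P_0\in\mathcal P_0$, so that the following holds. If $\theta,\theta'$ lie in distinct cells of one class, then $|a(\theta-\theta')|_{\mathbb T}\ge1/M$ for some generator $a$ of its box.

**Lemma 5.** There is a polynomial $\kappa$ with nonnegative Fourier coefficients and $0\le\kappa\le1=\kappa(0)$ such that:

(a) $\kappa=\sum_i\kappa_i$, where each $\kappa_i$ has spectrum in some $P_1\in\mathcal P_1$ and $\sum\|\kappa_i\|_\infty\le1$;

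(b) for $b\in\Sigma$ with $|b|<N$, we have $(e_b-1)\kappa=\sum_i\kappa'_i$, where each $\kappa_i'$ has spectrum in some $2P_1$ and $\sum\|\kappa'_i\|_\infty\le C/H$;

(c) $\kappa(\theta)\le C/H$ whenever $|\theta|_{\mathbb T}\ge1/(2N)$.

Apply Lemma 4 to the cells that meet $S$. For $\tau\in S$, let $a$ range over the generators attached to its class, and put
$$p_\tau(\theta)=\prod_aF_M(a(\theta-\tau)),\qquad \Pi_\tau(\theta)=p_\tau(\theta)\,\kappa(\theta-\tau),\qquad w_\tau(\theta)=\frac1{1+L|N(\theta-\tau)|_{\mathbb T}}.$$
For every $\theta$,
$$\sum_\tau p_\tau(\theta)w_\tau(\theta)\lessapprox1,\qquad \sum_{|\theta-\tau|_{\mathbb T}\ge1/(2N)}\Pi_\tau(\theta)w_\tau(\theta)\lessapprox1/H.\tag{3.1}$$
Indeed, by separation, the sum of $w_\tau(\theta)$ over one cell is $\lessapprox1$. In each cell of a class, choose the atom with the largest $p_\tau(\theta)$. The vectors $(a\tau)_a$ of the chosen atoms lie in distinct grid cubes of side $1/M$. Their values $p_\tau(\theta)$ therefore sum to at most $C$. Summing over the classes proves the first bound. The second follows from it and Lemma 5(c).

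Call a family $\chi=(\chi_\tau)_{\tau\in S}$ *local* if each $\chi_\tau$ has spectrum in $\Gamma+4P_2$ and $|\chi_\tau|\le Cw_\tau^2$. Write
$$\Phi(\chi)=\sum_\tau\Pi_\tau\chi_\tau,\qquad \chi^{k}=(e_k(\tau)\chi_\tau)_\tau .$$
For a local family and $b\in\Sigma$,
$$\|\Phi(\chi)\|_4\lessapprox1,\qquad \|e_b\Phi(\chi)-\Phi(\chi^b)\|_5\lessapprox\frac1H+\frac{|b|}\nu.\tag{3.2}$$
For the first bound, split the sum by classes and by the terms of Lemma 5(a). Each part is a piece, and (3.1) bounds its supremum norm. When $|b|<N$, the second bound follows in the same way from Lemma 5(b). When $|b|\ge N$, we have $b\in P_2$ and $|e_b-e_b(\tau)|\le2\pi(|b|/\nu)w_\tau^{-1}$, so the first argument applies again.

### 3.2 Fine functions

For $\epsilon\in\{\pm1\}^S$, let $\eta_\epsilon$ be an interpolant given by Proposition 1. It applies because $1.26/f_c\le3/n$. Let $\ell_\tau=\mathbb E_\epsilon[\epsilon_\tau\eta_\epsilon]$, with uniform signs. Then $\ell_\tau|_S=\mathbf 1_\tau$, and Bessel's inequality gives $\sum_\tau|\ell_\tau|^2\le1$ pointwise. Define
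$$\varphi^0_\tau(\theta)=|\ell_\tau(\theta)|^2F_\nu(\theta-\tau)^2,\qquad \varphi_\tau(\theta)=\sum_{j=0}^{N-1}\varphi_\tau^0(\theta+j/N),\qquad G_\tau(\theta)=F_L(N(\theta-\tau)).$$
The spectrum of $\varphi_\tau$ lies in $\Gamma+2P_2$. Comparing Fourier coefficients shows that $\sum_jF_\nu(x+j/N)=F_L(Nx)$. Together with the decay of $F_\nu$, this gives
$$0\le\varphi_\tau\le G_\tau^2\le Cw_\tau^4,\qquad 0\le\varphi_\tau(\theta)-\varphi^0_\tau(\theta)\le CL^{-4}\quad\text{if }|\theta-\tau|_{\mathbb T}\le\tfrac3{4N}.\tag{3.3}$$

We also have, pointwise,
$$\sum_\tau|\Pi_\tau\varphi_\tau-\varphi_\tau^0|\lessapprox1/H.\tag{3.4}$$
The atoms at distance at least $1/(2N)$ from $\theta$ contribute $\lessapprox1/H+L^{-3}$, by (3.1) and the decay of $F_\nu$. There are $\lessapprox L$ other atoms. For each of them, use (3.3) and $1-\Pi_\tau(\theta)\le CNM|\theta-\tau|_{\mathbb T}$. They contribute $\lessapprox L^{-3}+NM/\nu\le1/H$.

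### 3.3 Exact interpolation

For $c,c'\in\mathbb C^S$, put
$$W(c,c')(\theta)=\sum_\tau(\Pi_\tau\varphi_\tau G_\tau)(\theta)\big(c_\tau+c'_\tau\sin2\pi\nu(\theta-\tau)\big).$$
Let $W^0$ be the same expression with $\varphi_\tau^0$ in place of $\Pi_\tau\varphi_\tau$. Let $\mathrm j f=(f|_S,\ f'|_S/(2\pi\nu))$.

The function $\varphi_\tau^0G_\tau$ attains its maximum $1$ at $\tau$ and has double zeros at the other atoms. Thus $\mathrm jW^0$ is the identity. Both $W$ and $W^0$ take values in polynomials of degree at most $n$. By (3.4) and Bernstein's inequality, $\|\mathrm jW-\mathrm{Id}\|_{\infty\to\infty}\lessapprox1/H$.

We may therefore define $Jc=W(\mathrm jW)^{-1}(c,0)$. By (3.2), this map satisfies Lemma 1, and moreover
$$\|Jc-W(c,0)\|_4\lessapprox\|c\|_\infty/H.\qquad∎\tag{3.5}$$

## 4 Proof of Lemma 2

This section uses only Lemma 1, the separation of $S$, and (P1)–(P3).

### 4.1 The remainder

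The definitions give
$$\mathcal R(e_bf)=e_b\mathcal Rf+E_bf.\tag{4.1}$$
Hence $[\mathcal R(e_bf)]$ and $[\mathcal Rf]$ differ by at most $\mathfrak d\|f\|_\infty$ whenever $f,e_bf\in V_{10}$. Following the paths of (P2) yields $[\mathcal Re_k]\lessapprox\mathfrak d$ for all $k\in T$. This is the first assertion. We now extend it to
$$[\mathcal Rf]\lessapprox\mathfrak d\,\|f\|_7.\tag{4.2}$$
Let $f$ be a piece of level $7$ with $\|f\|_\infty\le1$, and with spectrum in $A=b_0+7P+\Gamma$. By (P1), the numbers $[\mathcal Rf]$ and $[\mathcal R(e_kf)]$ differ by $\lessapprox\mathfrak d$ for every $k\in P$.

Multiplication by $f$ is a contraction of $L^2(\mathbb T)$. Composing $\mathcal R$ with it cannot increase the Hilbert–Schmidt norm, so
$$\sum_{k\in P}[\mathcal R(e_kf)]^2\le\sum_{k\in A+P}[\mathcal Re_k]^2\lessapprox|P|\,\mathfrak d^2 .$$
The last step uses (P3). Averaging over $k\in P$ proves (4.2).

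### 4.2 Shifts of forms

We consider sesquilinear forms $\Theta(f,c)$, where $c\in\mathbb C^S$ and $f$ is a polynomial or an element of $\mathbb C^S$. Define commuting operators
$$(\mathcal S_k\Theta)(f,c)=\Theta(e_kf,e_kc),\qquad\nabla_b=\mathcal S_b-\mathrm{Id}.$$
We write $\Theta\equiv\Theta'$ *on $V_d$* if $|\Theta(f,c)-\Theta'(f,c)|\lessapprox\mathfrak d^2\|f\|_d\|c\|_\infty$. We write $\Theta\equiv\Theta'$ *on $\mathbb C^S$* for the same bound with $\|f\|_{\ell^\infty(S)}$.

A form on $\mathbb C^S$ is a matrix, which we norm by its supremum over two unit $\ell^\infty$ balls. Each $\mathcal S_k$ is an isometry for this norm. Taking the diagonal part is a contraction, as one sees by averaging over random signs. The off-diagonal part has a representation
$$\Theta^{\rm off}=\sum_{b\in\Sigma}\Lambda_b\nabla_b\Theta,\qquad\sum_b\|\Lambda_b\|\lessapprox1,\tag{4.3}$$
where the $\Lambda_b$ are fixed combinations of the $\mathcal S_k$.

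To see this, rescale a fixed smooth bump to get $\omega_0$ supported in $[-1/n,1/n]$, with $\omega_0(0)=1$ and $\sum_k|\hat\omega_0(k)|(1+|k|/n)\le C$. By separation, $\Theta^{\rm off}=\sum_k\hat\omega_0(k)(\mathrm{Id}-\mathcal S_k)\Theta$. Each $k$ is a sum of $O(\log n+|k|/\nu)$ elements of $\Sigma$, and telescoping gives (4.3).

### 4.3 The first order terms

Set
$$Y(f,c)=\langle\mathcal Rf,Jc\rangle,\qquad A_b(c,c')=\langle E_bc,J(e_bc')\rangle .$$
Cauchy–Schwarz bounds these only to first order in $\mathfrak d$, so we must identify their main parts. By (4.1) and $J(e_bc)=e_bJc-E_bc$,
$$\nabla_bY(f,c)=A_b(f,c)-\langle e_b\mathcal Rf,E_bc\rangle .$$
Thus (4.2) gives
$$\nabla_bY\equiv A_b\quad\text{on }V_7.\tag{4.4}$$

*The off-diagonal part.* Apply (4.4) to both sides of $\nabla_{b'}\nabla_bY=\nabla_b\nabla_{b'}Y$, with first argument in the range of $J$. This gives $\nabla_{b'}A_b\equiv\nabla_bA_{b'}$ on $\mathbb C^S$. Put $Z=\sum_{b'}\Lambda_{b'}A_{b'}^{\rm off}$. This form is off-diagonal, and by (4.3),
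$$\nabla_bZ\equiv\sum_{b'}\Lambda_{b'}\nabla_{b'}A_b^{\rm off}=A_b^{\rm off}\quad\text{on }\mathbb C^S.\tag{4.5}$$

*The diagonal part.* Fix $\tau$, and write $v=J\mathbf 1_\tau$ and $z_b=e_b(\cdot-\tau)$. The diagonal entry of $A_b$ is $a_b(\tau)=\mathcal L((z_b-1)|v|^2)$. We have $a_{-b}=\bar a_b$, and
$$a_{2b}(\tau)-2a_b(\tau)=\langle(z_b-1)v,(z_{-b}-1)v\rangle,\qquad 2\operatorname{Re}a_b(\tau)=-[E_b\mathbf 1_\tau]^2 .$$
Random signs show that $\sum_\tau[E_b\mathbf 1_\tau]^2\le\mathfrak d^2$. Hence $\|a_{2b}-2a_b\|_1\le\mathfrak d^2$ whenever $b,2b\in\Sigma$, and $\|\operatorname{Re}a_\nu\|_1\le\mathfrak d^2/2$.

Put $m'_\tau=\operatorname{Im}a_\nu(\tau)/(2\pi\nu)$. Summing a geometric series gives $\|a_b-2\pi ib\,m'\|_1\le2\mathfrak d^2$ for all $b\in\Sigma$. Consequently
$$D(f,c)=\sum_\tau m'_\tau f'(\tau)\bar c_\tau\qquad\text{satisfies}\qquad\nabla_bD\equiv A_b^{\rm diag}.\tag{4.6}$$

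### 4.4 Almost invariant forms

Let $\Theta_0=Y-Z-D$, and let $\Theta(f,c)=\Theta_0(f,c)-\Theta_0(1,\bar fc)$. The subtracted form is invariant under all shifts. By (4.4)–(4.6),
$$\nabla_b\Theta\equiv0\ \text{ on }V_7,\qquad\Theta(1,\cdot)=0 .$$
We claim that $\Theta\equiv0$ on $V_5$.

By (P2), $|\Theta(e_l,c)|\lessapprox\mathfrak d^2\|c\|_\infty$ for $l\in T_7$. Now let $f$ be a piece of level $5$ with box $P$, and suppose $\|f\|_\infty,\|c\|_\infty\le1$. The kernel $\varpi=|P|^{-2}|\sum_{k\in P}e_k|^2$ has $L^1$ norm $1/|P|$. Its Fourier coefficients form a probability distribution on $2P$.

By (P1), $\Theta(f,c)$ differs by $\lessapprox\mathfrak d^2$ from
$$\sum_k\hat\varpi(k)\,\Theta(e_kf,e_kc)=\sum_l\Theta\big(e_l,\ (\varpi*(e_l\bar f))\,c\big).$$
The index $l$ ranges over a subset of $T_7$ of size $\lessapprox|P|$, by (P3). Each convolution has supremum norm at most $1/|P|$. The sum is therefore $\lessapprox\mathfrak d^2$, which proves the claim.

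### 4.5 Conclusion

The claim says that, for certain numbers $\beta_\tau$,
$$Y(f,c)\equiv Z(f,c)+D(f,c)+\sum_\tau\beta_\tau f(\tau)\bar c_\tau\quad\text{on }V_5.\tag{4.7}$$
Both $Y$ and $D$ vanish when $f$ is in the range of $J$. Hence $Z$ is equivalent on $\mathbb C^S$ to a diagonal form. Since $Z$ is off-diagonal, $Z\equiv0$. By (4.5), $A_b^{\rm off}\equiv0$ as well.

Let $K(c,c')=\langle Jc,Jc'\rangle$. Expanding $\langle e_bJc,e_bJc'\rangle$ gives
$$-\nabla_bK(c,c')=A_b(c,c')+\overline{A_b(c',c)}+\langle E_bc,E_bc'\rangle .$$
The left side is off-diagonal, so $\nabla_bK\equiv0$. Then (4.3) gives $K^{\rm off}\equiv0$.

Finally, for $f,g\in V_5$,
$$\mathcal L(f\bar g)=\langle\mathcal Rf,\mathcal Rg\rangle+Y(f,g)+\overline{Y(g,f)}+K(f,g).$$
Insert (4.2) and (4.7), and recall that $m'$ is real. We obtain numbers $m_\tau$, independent of $f$ and $g$, such that
$$\Big|\mathcal L(f\bar g)-\sum_\tau\big(m_\tau(f\bar g)(\tau)+m'_\tau(f\bar g)'(\tau)\big)\Big|\lessapprox\mathfrak d^2\|f\|_5\|g\|_5 .$$
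Add these estimates over a decomposition $p=\sum_if_i\bar g_i$. The sum over $S$ disappears when $p=p'=0$ on $S$. ∎

## 5 Proof of Lemma 3

In this section, $p\approx q$ means $\|p-q\|_\otimes\lessapprox1/\lambda$. We repeatedly use
$$\big\||f|^2-|g|^2\big\|_\otimes\le\|f-g\|_5(\|f\|_5+\|g\|_5).\tag{5.1}$$

### 5.1 Products across different boxes

Let $\rho=\lambda^2/\nu$ and $\omega(x)=(1-|x|_{\mathbb T}/\rho)_+$. We show that every local family satisfies
$$\Phi(\chi)\approx\sum_\tau\Pi_\tau^2\chi_\tau,\qquad |\Phi(\chi)|^2\approx\sum_\tau\Pi_\tau^2\sum_{\tau'}\omega(\tau-\tau')\operatorname{Re}(\chi_\tau\bar\chi_{\tau'}).\tag{5.2}$$

*Distant pairs.* For $|k|\le\nu/\lambda$, apply (3.2) and (5.1) along the binary expansion of $k$. Since $|e_b|=1$, this gives $|\Phi(\chi^k)|^2\approx|\Phi(\chi)|^2$.

The numbers $\hat\omega(k)$ are nonnegative and sum to $1$. Those with $|k|>\nu/\lambda$ have total mass $O(1/\lambda)$. Therefore
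$$|\Phi(\chi)|^2\approx\sum_k\hat\omega(k)|\Phi(\chi^k)|^2=\sum_{\tau,\tau'}\omega(\tau-\tau')\,\Pi_\tau\Pi_{\tau'}\chi_\tau\bar\chi_{\tau'}.\tag{5.3}$$

*Nearby pairs.* Let $\tau\mapsto\tau''$ be a map from $S$ to $S$ with $|\tau-\tau''|_{\mathbb T}\le\rho$. Let the polynomials $\zeta_\tau$ have spectrum in $\Gamma+4P_2$, with $\sum_l\max_\tau|\hat\zeta_\tau(l)|\lessapprox1$. We claim that
$$\Big\|\sum_\tau(\Pi_{\tau''}-1)\,\Pi_\tau\chi_\tau\zeta_\tau\Big\|_\otimes\lessapprox1/H.\tag{5.4}$$

Expand $\zeta_\tau$ and absorb its normalized coefficients into $\chi_\tau$. This reduces the claim to the case $\zeta_\tau=e_l$. We may also assume that all $\tau''$ belong to one class of Lemma 4. Then $\Pi_{\tau''}$ is a fixed convex combination of the characters $e_k(\cdot-\tau'')$, with each $k$ in some $P_0+P_1$.

For such $k$ we have $|e_k(\tau-\tau'')-1|\le CNM\rho\le1/H$. It thus suffices to bound $e_l\big(e_k\Phi(\chi^{-k})-\Phi(\chi)\big)$. Along a path given by (P1), this telescopes into $\lessapprox1$ terms
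$$e_{l+k'}\big(e_b\Phi(\chi^{-k'-b})-\Phi(\chi^{-k'})\big),\qquad l+k'\in T_5,\quad|b|\le NM .$$
By (3.2), each term has $\otimes$-norm $\lessapprox1/H$. This proves (5.4).

Taking $\zeta_\tau=1$ and $\tau''=\tau$ gives the first relation in (5.2).

For the second, split the pairs that contribute to (5.3) into $\lessapprox\lambda^2$ partial maps $\tau\mapsto\tau'$. The choice $\zeta_\tau=\bar\chi_{\tau'}$ is admissible, because there are $\lessapprox L$ frequencies and each coefficient is at most $C\int w_{\tau'}^2\le C/L$. Apply (5.4) once with $\tau''=\tau'$ and once with $\tau''=\tau$. This replaces $\Pi_{\tau'}$ by $\Pi_\tau$ in (5.3), at a total cost $\lessapprox\lambda^2/H=1/\lambda$. Taking real parts completes the proof of (5.2).

### 5.2 Local sums of squares

Define $\mathbb C^3$-valued polynomials
$$\xi_\tau=\big(\sigma_\tau G_\tau,\ \ 1-G_\tau,\ \ \gamma c_\tau(e_b-e_b(\tau))G_\tau\big),$$
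where the last coordinate is replaced by $0$ if $|b|<N$.

The quantity $1-F_L(x)$ is at least an absolute constant times $\min\{1,L^2|x|_{\mathbb T}^2\}$. For a small absolute $\gamma$, we thus have $\gamma^2|e_b-e_b(\tau)|^2\le2(1-G_\tau)$ whenever $|b|\ge N$. It follows that $|\xi_\tau|\le1$ everywhere, with equality at $\tau$. The family $\varphi$ and the three coordinates of $\varphi\xi$ are local.

By periodicity, (3.3) and $\sum\varphi^0_{\tau'}\le1$, we have $\sum_{\tau'}\omega(\tau-\tau')\varphi_{\tau'}\le1+L^{-3}$. Consequently the polynomial
$$q_\tau=2(1+L^{-3})\varphi_\tau-\varphi_\tau\sum_{\tau'}\omega(\tau-\tau')\,\varphi_{\tau'}\big(1+\operatorname{Re}\xi_{\tau'}^*\xi_\tau\big)$$
satisfies $0\le q_\tau\le4\varphi_\tau$. Since $\varphi_\tau(\tau)=1$, it also satisfies $q_\tau(\tau)\le2L^{-3}$.

Put $f_0=1-\Phi(\varphi)$. By (5.2),
$$1-|\Phi(\varphi\xi)|^2-|f_0|^2=2\Phi(\varphi)-\Phi(\varphi)^2-|\Phi(\varphi\xi)|^2\approx\sum_\tau\Pi_\tau^2q_\tau.\tag{5.5}$$

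Each $q_\tau$ is a nonnegative trigonometric polynomial in the single variable $N\theta$. By Fejér–Riesz, $q_\tau=|h_\tau|^2$ with $h_\tau$ having spectrum in $\Gamma+4P_2$. As $|h_\tau|\le2\sqrt{\varphi_\tau}$, this family is local. For signs $\epsilon\in\{\pm1\}^S$, put $h^\epsilon=\Phi((\epsilon_\tau h_\tau)_\tau)$. The right side of (5.5) equals $\mathbb E_\epsilon|h^\epsilon|^2$.

These polynomials nearly vanish on $S$. Evaluate $h^\epsilon$ at an atom $\tau_0$.

- The atoms at distance at least $1/(2N)$ contribute $\lessapprox1/H$, by (3.1).
- The atom $\tau_0$ contributes at most $2L^{-3/2}$.
- Each of the remaining $\lessapprox L$ atoms contributes at most $CL^{-2}$, by (3.3) and $\varphi_\tau^0(\tau_0)=0$.

Thus $\max_S|h^\epsilon|\lessapprox1/H$. By (3.4), also $\max_S|f_0|\lessapprox1/H$.

Now put $g_0=\mathcal Rf_0$, $g_1=\mathcal R1-g_0$ and $g_2=\gamma E_bc$. Let the remaining $g_i$ be the polynomials $2^{-|S|/2}\mathcal Rh^\epsilon$. All of them lie in $V_5$ and vanish on $S$.

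By Lemma 1, $g_0$ and $\mathcal Rh^\epsilon$ are within $\lessapprox1/H$ of $f_0$ and $h^\epsilon$ in the norm $\|\cdot\|_5$. By (3.5), the polynomials $\eta,g_1,g_2$ are within $\lessapprox1/H$ of the three coordinates of $\Phi(\varphi\xi)$. For $g_2$ with $|b|<N$, this also uses (3.2). Substituting into (5.5) by means of (5.1) gives $p_{\rm err}\approx0$. ∎

## 6 Proof of Theorem 2

For $\theta\in\mathcal X$, choose an optimal point $z_\theta$ for the measure $\delta_\theta$. Let $\mathcal V_j(\theta)=\operatorname{range}M_j(z_\theta)$. Say that $A\subset\mathcal X\setminus\{\tau\}$ *covers* $\tau$ if
$$\mathcal V_j(\tau)\subset\sum_{\theta\in A}\mathcal V_j(\theta)\quad\text{for every }j .$$
In that case, for small $\beta>0$, the point $\sum_{\theta\in A}z_\theta-\beta z_\tau$ is feasible for the measure $\sum_{\theta\in A}\delta_\theta-\beta\delta_\tau$. Its value is $|A|-\beta$, while the total variation is $|A|+\beta$. Hence every cover has at least $s$ elements.

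Assume $\sum d_j<|\mathcal X|$. Repeatedly delete a point that is not covered by all the other remaining points. Each deletion lowers $\sum_j\dim\sum_\theta\mathcal V_j(\theta)$, which is initially at most $\sum d_j$. The process therefore stops at a nonempty set in which every point is covered by the others. This set has more than $s$ elements, and we choose distinct points $\theta_1,\dots,\theta_s$ in it.

Let $k_i$ be the number of indices $j$ with $\mathcal V_j(\theta_i)\not\subset\sum_{l<i}\mathcal V_j(\theta_l)$. For each such $j$, at most $d_j$ other points suffice to span a space containing $\mathcal V_j(\theta_i)$. So $\theta_i$ has a cover of size at most $i-1+k_i\max_jd_j$, and this number is at least $s$.

Each index counted by $k_i$ increases the dimension spanned in its block. Therefore
$$\sum_jd_j\ge\sum_{i=1}^sk_i\ge\sum_{i=1}^s\frac{s+1-i}{\max_jd_j}=\frac{s(s+1)}{2\max_jd_j}.\qquad∎$$

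## A Auxiliary lemmas

### A.1 Proof of Lemma 4

It suffices to find one class containing a fraction $(\log n)^{-C}$ of the given cells, since we can then remove it and repeat.

Identify a cell with its $r^2$ digits in base $Q$, most significant first. Its $j$-th digit is $u$ exactly when $Q^j\theta\bmod1\in I_u=[u/Q,(u+1)/Q)$. The cells are thus the leaves of a tree of prefixes.

Losing a constant factor, assume that the parity of each digit is the same for all cells. Then regularize the tree from the bottom up. At each depth, group the nodes by the dyadic range of their number of surviving children, and keep the group with the most leaves. A fraction $(\log n)^{-C}$ of the cells remains. Every remaining node at depth $j$ has between $b_j$ and $2b_j$ children, for some $1\le b_j\le Q$, and $\prod_jb_j\le s$.

Let $t_j$ be the least integer with $M^{t_j}\ge b_jM^2$. Then $t_j\le r+2$ and $\prod_jM^{t_j+1}\le sM^{4r^2}$. Choose $a_1,\dots,a_{r+2}$ independently and uniformly in $\{1,\dots,Q\}$.

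Say that two sibling digits $u\ne u'$ at depth $j$ *collide* if some $x\in I_u-I_{u'}$ satisfies
$$|x|_{\mathbb T}<1/M\qquad\text{and}\qquad|a_ix|_{\mathbb T}<1/M\ \text{ for all }i\le t_j .$$
By parity, $|x|_{\mathbb T}\ge1/Q$. The points of $I_u-I_{u'}$ with $|x|_{\mathbb T}<1/M$ contain a $1/(QM)$-net of size at most $3M$. A collision forces $|a_ix_0|_{\mathbb T}\le2/M$ for all $i\le t_j$, at some point $x_0$ of this net.

Put $v=|x_0|_{\mathbb T}\in[1/Q,1/M]$. The number of $a\in\{1,\dots,Q\}$ with $|av|_{\mathbb T}\le2/M$ is at most
$$(Qv+2)\Big(\frac4{Mv}+1\Big)\le\frac{15Q}M .$$
So two given siblings collide with probability at most $3M(15/M)^{t_j}\le C/(b_jM)$.

By a union bound, with probability at least $1-C/M$, no digit of a given leaf collides with any of its siblings. For some choice of the $a_i$, at least half of the leaves have this property. These leaves form the required class, because two of them are separated by a generator at the first depth where their digits differ. ∎

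### A.2 Proof of Lemma 5

Let $m=r^3$, and define
$$\kappa(\theta)=\prod_{j=0}^{m-1}F_{H^2}(M^j\theta)\cdot H^{-m}\sum_{a\in\{1,\dots,H\}^m}F_{HM}\Big(\sum_ja_jM^j\theta\Big).$$
Its Fourier coefficients are nonnegative, and $0\le\kappa\le1=\kappa(0)$.

Fix an index $i$, and group the terms according to $(a_j)_{j\ne i}$. There are $H^{m-1}$ groups. Each has spectrum in one box $P_1$ and supremum norm at most $H^{1-m}$. This proves (a).

For (b), write $b=\pm\ell M^i$ with $1\le\ell<M$, and use the grouping for this $i$. Then $b\in P_1$, so multiplication by $e_b-1$ keeps the spectrum in $2P_1$. Put $x=M^i\theta$ and $x'=\sum_{j\ne i}a_jM^j\theta$. It suffices to show that
$$|e^{2\pi i\ell x}-1|\ F_{H^2}(x)\ \frac1H\sum_{a=1}^HF_{HM}(ax+x')\le\frac CH .$$

- If $|x|_{\mathbb T}\le1/(HM)$, the first factor is at most $2\pi/H$.
- If $|x|_{\mathbb T}\ge1/(2H)$, the second factor is at most $H^{-2}$.
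- Otherwise the $H$ points $ax+x'$ are $1/(HM)$-separated on the circle, so the sum over $a$ is at most $C$.

For (c), let $|\theta|_{\mathbb T}\ge1/(2N)$. Some power of two $b<N$ satisfies $|b\theta|_{\mathbb T}\ge1/4$. Then $|e_b(\theta)-1|\ge1$, and (b) gives $\kappa(\theta)\le C/H$. ∎
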